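\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}[1]{\left\langle #1\right\rangle}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\diff}{\,\mathrm{d}}

\title{In-Line Frequency-Dependent Delays Achieve the Low-Noise Pre-Log 4/5 on Band-Limited Dual-Polarization WDM Fiber Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency-dependent delays are studied for wavelength-division multiplexing with Gaussian symbols, sinc pulses, and separate decoding of each channel. The fiber obeys the Manakov equation with ideal distributed amplification, restricted to the occupied band and to periodic frames that may be arbitrarily long. Delays at the transmitter are shown to have no effect on the rates. Delays inside the link, modeled as ideal all-pass filters, change how the rates scale with the normalized noise level $g$. With $O(\log(1/g))$ identical filters, every channel achieves $(4/5-o(1))\log_2(1/g)$ bits/s/Hz/pol as $g\to0$, whereas the nonlinear Shannon limit grows as $(2/3)\log_2(1/g)$. A link with a fixed number $m$ of filtered sections gains order $m\log m$ bits as $g\to0$. These gains need a new mismatched model. For equal powers, weak nonlinearity, and well-conditioned whitening filters, phase-noise and polarization-rotation models gain only $O(\log m)$ bits for any delays common to both polarizations. The bounds account for all perturbation orders and for signal-noise mixing, but their constants are not evaluated.
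\end{abstract}

\section{Introduction}
Nonlinear interference (NLI) from neighboring channels limits the rates of wavelength-division multiplexing (WDM). The NLI variance grows with the cube of the launch power. A receiver that treats NLI as noise therefore has the peak rate $(2/3)\log_2(1/g)+O(1)$, where $g$ is the product of the nonlinear coefficient, the effective length, and the noise power~\cite{splett}. This rate is often called the nonlinear Shannon limit, and we call the factor $2/3$ its pre-log.

Better rates follow from mismatched models that track phase noise and polarization rotation on several subcarriers~\cite{secondini2019,ggk2020}. Garc\'ia-G\'omez and Kramer~\cite{ggk} derived such a model from regular perturbation (RP) and combined it with a whitening filter, frequency-dependent power allocation (FDPA), and frequency-dependent delays at the transmitter. They gained 0.17 bits/s/Hz/pol over~\cite{secondini2019}, credited 0.05 of this to randomly chosen delays, and suggested optimizing the delays. Later work adds sequence selection~\cite{secondini2022}, successive interference cancellation~\cite{jaeger}, and joint phase recovery across subcarriers~\cite{secondini2026}.

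Delays can also be placed inside the link. Per-channel delay lines reduce four-wave mixing (FWM)~\cite{inoue} and cross-phase modulation (XPM)~\cite{bellotti}, and the FWM of different spans can cancel as in a phased array~\cite{nazarathy}. The closest work to ours is~\cite{keykhosravi}, where per-channel dispersion compensation makes XPM nearly flat in frequency and a phase-noise receiver gains about 0.2 bits. All of these gains concern particular link parameters, and we know of no published proof that in-line delays increase the pre-log. Larger pre-logs are known for simplified models without FWM~\cite{ghozlan}. Optical phase conjugation and joint back-propagation also remove NLI, but they need a nonlinear device or access to all channels.

We here ask how much frequency-dependent delays can gain. The channel is the band-limited Manakov equation with periodic frames and Gaussian inputs, and each delay acts equally on both polarizations. We prove three results.
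\begin{itemize}
\item Delays at the transmitter gain exactly nothing for the sinc pulses used in~\cite{ggk} (Proposition~\ref{prop:tx}).
\item With ideal distributed amplification (IDA), $O(\log(1/g))$ copies of one explicit, ideal all-pass filter give every channel the pre-log $4/5$. A link with a fixed number $m$ of sections gains order $m\log m$ bits as $g\to0$ (Theorem~\ref{thm:lower}, Corollaries~\ref{cor:prelog} and~\ref{cor:fixed}).
\item For equal powers, long frames, weak nonlinearity, and well-conditioned whitening filters, the models of~\cite{secondini2019,ggk} gain only $O(\log m)$ bits for any choice of the in-line delays. This holds even if the rotations are tracked jointly across subcarriers (Theorem~\ref{thm:upper}).
\end{itemize}
The bounds are uniform in the frame length. The lower bound is asymptotic and concerns a link with added filters, so we claim no new numerical rate for the link of~\cite{ggk}.

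The filter averages the nonlinearity over a finite group, an idea known as dynamical decoupling in quantum control~\cite{viola}. The NLI that survives is not very weak. However, it lies very close to a small subspace that the receiver can compute from its own signal.

Sec.~\ref{sec:prelim} specifies the channel and treats delays at the transmitter. Sec.~\ref{sec:rp} bounds the error of RP, Sec.~\ref{sec:design} designs the filter, and Sec.~\ref{sec:rates} derives the capacity lower bound. Sec.~\ref{sec:rotation} upper bounds the rates of rotation models. Sec.~\ref{sec:results} compares the bounds at low noise, and Sec.~\ref{sec:conclusions} lists open problems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
As in~\cite{ggk}, expectation is written as $\E{\cdot}$, a two-polarization vector as $\mb{x}=(x,\overline{x})^T$, and complex conjugation as $x^*$. The Euclidean norm is $|\cdot|$ and $\log$ has base 2. CSCG stands for circularly symmetric complex Gaussian, and a CSCG vector is \emph{white} if its covariance matrix is a multiple of the identity. The letters $C$ and $c$ denote positive constants that depend only on the number $K\ge2$ of WDM channels. Their values may change from line to line.

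Time is measured in symbol periods $T$ and frames have period $n$. A signal $\mb{b}$ is a vector of coefficients $\mb{b}_f\in\mathbb{C}^2$ with
\begin{equation}
\mb{b}(t)=\frac{1}{\sqrt n}\sum_{f\in\mathcal{B}}\mb{b}_fe^{j2\pi ft},\quad
\mathcal{B}=\tfrac1n\mathbb{Z}\cap[0,K).
\end{equation}
A filter $F$ maps $\mb{b}_f$ to $F(f)\mb{b}_f$, where $F(f)$ is a scalar. For random signals and $i\in\{2,6\}$ we define
\begin{equation}
\|\mb{b}\|_i=\left(\frac1n\int_0^n\E{|\mb{b}(t)|^i}\diff t\right)^{1/i}
\end{equation}
so that $\|\mb{b}\|_2^2=\E{|\mb{b}|^2}/n$.

We use Gaussian hypercontractivity~\cite[Ch.~5]{janson}. If $Z$ is a polynomial of degree at most $d$ in any number of jointly Gaussian variables, then
\begin{equation}
5^{-d/2}\E{|Z|^6}^{1/6}\le\E{|Z|^2}^{1/2}\le5^{3d/4}\E{|Z|}.
\label{eq:hyper}
\end{equation}
The first inequality extends to vectors by Minkowski's inequality, and the second follows from the first by H\"older's inequality.

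\subsection{Propagation Model}
Each of the $K$ channels occupies an interval of $\mathcal{B}$ between consecutive integers and has power $\mathcal{P}$ per polarization. We normalize the field by $\sqrt{\mathcal{P}}$ and distance by the link length $\mathcal{L}$. The Manakov equation of~\cite{ggk}, restricted to $\mathcal{B}$, is
\begin{align}
\mathrm{d}\mb{u}_f&=\left(-j\pi Df^2\mb{u}_f+j\phi\,\xi(z)\,\mathcal{N}(\mb{u})_f\right)\mathrm{d}z+\frac{\mathrm{d}\mb{W}_f}{\sqrt\rho}
\label{eq:manakov}\\
\mathcal{N}(\mb{u})_f&=\frac1n\sum_{f_1-f_2+f_3=f}(\mb{u}_{f_2}^H\mb{u}_{f_1})\,\mb{u}_{f_3}
\end{align}
for $0\le z\le1$, with all frequencies in $\mathcal{B}$. Thus $\mathcal{N}(\mb{u})$ is $|\mb{u}(t)|^2\mb{u}(t)$ with the out-of-band products removed. The power profile $\xi\ge0$ is bounded and has integral 1, and IDA has $\xi=1$. The noise $\mb{W}(z)$ starts at zero, is continuous, and has independent white CSCG increments. The entries of $\mb{W}=\mb{W}(1)$ have unit variance.

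The dispersion, nonlinear phase, and signal-to-noise ratio are
\begin{equation}
D=-\frac{2\pi\beta_2\mathcal{L}}{T^2},\quad
\phi=\gamma\mathcal{P}\mathcal{L}_{\rm eff},\quad
\rho=\frac{\mathcal{P}T}{N_{\rm ASE}}.
\end{equation}
Here $\beta_2$ and $\gamma$ are the dispersion and nonlinear coefficients, $N_{\rm ASE}$ is the accumulated noise density, and $\mathcal{L}_{\rm eff}$ is the effective length, which is $\mathcal{L}$ for IDA. We assume $\rho\ge1$ and define
\begin{equation}
g=\phi/\rho,\qquad \delta=\phi+\rho^{-1/2}.
\end{equation}
Note that $g$ does not depend on the launch power. The link in~\cite{ggk} has $K=5$, $D\approx341$, and $g\approx4\cdot10^{-4}$.

We divide the link into $m$ sections by placing filters $H_i$ with $|H_i(f)|=1$ at distances $z_1<\dots<z_{m-1}$. Each filter is a lossless frequency-dependent delay, and the link in~\cite{ggk} has $m=1$. The linear response up to distance $z$ is
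\begin{equation}
G_z(f)=e^{-j\pi Df^2z}\prod_{i:\,z_i\le z}H_i(f).
\end{equation}
Let $\mb{a}(z)=G_z^*\mb{u}(z)$ and $\mathcal{N}_z(\mb{a})=G_z^*\mathcal{N}(G_z\mb{a})$. All-pass filters do not change the noise statistics, so we may write
\begin{equation}
\mathrm{d}\mb{a}=j\phi\,\xi(z)\,\mathcal{N}_z(\mb{a})\diff z+\rho^{-1/2}\diff\mb{W}.
\label{eq:a}
\end{equation}

The channel of interest (COI) is any one of the $K$ channels. Its input $\mb{X}\in\mathbb{C}^{2n}$ and output $\mb{Y}\in\mathbb{C}^{2n}$ are the restrictions of $\mb{a}(0)$ and $\mb{a}(1)$ to its band. Unless stated otherwise, $\mb{a}(0)$ is white CSCG with unit variance. Coding over many frames with independent Gaussian codebooks lets all channels simultaneously achieve their spectral efficiencies
\begin{equation}
R=\frac{1}{2n}I(\mb{X};\mb{Y})\quad\text{bits/s/Hz/pol}.
\end{equation}

\subsection{Subcarriers and Delays at the Transmitter}
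Let each channel have $S$ subcarriers, where $N=n/S$ is an integer. Frequency $f$ belongs to subcarrier $s(f)=\lfloor Sf\rfloor$, and $\mathcal{B}_s$ is the set of frequencies of subcarrier $s$. With periodic sinc pulses and a delay $\tau_s$ on both polarizations, the symbols of a COI subcarrier are, up to known carrier phases,
\begin{equation}
\mb{x}_{s,k}=\frac{1}{\sqrt N}\sum_{f\in\mathcal{B}_s}\mb{X}_fe^{j2\pi f(kS+\tau_s)},\quad 0\le k<N.
\label{eq:symbols}
\end{equation}
The other channels are modulated in the same way. The receiver obtains $\mb{y}_{s,k}$ by applying~\eqref{eq:symbols} to $\mb{Y}$, possibly after digital back-propagation (DBP). By DBP we mean solving~\eqref{eq:a} backward from $\mb{Y}$, without noise and restricted to the COI. The vectors $\mb{x}_s$ and $\mb{y}_s$ collect the symbols of subcarrier $s$.

The map~\eqref{eq:symbols} is unitary. White CSCG symbols therefore give white CSCG Fourier coefficients on each subcarrier, whatever the delays and the subcarrier powers are. Hence the distribution of $(\mb{X},\mb{Y})$ does not depend on the delays. Moreover, the distributions of the input and noise are invariant under the time shifts $\mb{b}_f\mapsto\mb{b}_fe^{j2\pi f\tau}$, and propagation and DBP commute with these shifts. A shift by $\tau_s$ removes $\tau_s$ from~\eqref{eq:symbols}, which proves the following.

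\begin{proposition}\label{prop:tx}
For sinc pulses and independent CSCG symbols with any subcarrier powers, neither $I(\mb{X};\mb{Y})$ nor the distribution of any pair $(\mb{x}_s,\mb{y}_s)$ depends on the transmitter delays.
\end{proposition}

The argument does not use the band limit. The rates in~\cite{ggk} are sums of terms that each depend on one pair $(\mb{x}_s,\mb{y}_s)$. The delay gain reported there is thus not a property of the stated model. We have not examined the simulations that produced it.

\section{RP Model with a Uniform Error Bound}\label{sec:rp}
\subsection{Distribution of the Field}
We begin with a standard invariance argument, see~\cite{bourgain}. The vector field $j\mathcal{N}_z$ has the real Hamiltonian $\frac12\int_0^n|(G_z\mb{a})(t)|^4\diff t$, so its flow preserves volume. The flow also preserves $|\mb{a}|$ because $\mb{a}^H\mathcal{N}_z(\mb{a})$ is real. It therefore preserves every white CSCG distribution.

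Now replace $\mb{W}(z)$ in~\eqref{eq:a} by a piecewise constant approximation. The solution alternates between the flow and adding independent white noise, so it remains white CSCG. The drift is locally Lipschitz and conserves $|\mb{a}|$. Hence~\eqref{eq:a} has a global solution, and the approximations converge to it almost surely. We conclude that $\mb{a}(z)$ \emph{is white CSCG for every} $z$, with variance at most $1+1/\rho\le2$.

\subsection{Error of RP}
Let $F$ be a filter with $|F(f)|\le1$. The signal $F\mathcal{N}_z(\mb{a}(z))$ is stationary in time and is a cubic polynomial in the Gaussian vector $\mb{a}(z)$. From~\eqref{eq:hyper} we have
\begin{equation}
\|F\mathcal{N}_z(\mb{a}(z))\|_6\le C\|\mathcal{N}_z(\mb{a}(z))\|_2\le C\|G_z\mb{a}(z)\|_6^3\le C.
\end{equation}
Integrating~\eqref{eq:a} then gives, for all $z$ and $z'$,
\begin{equation}
\|F(\mb{a}(z)-\mb{a}(z'))\|_6\le C\delta.
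\label{eq:increment}
\end{equation}
Vectors in $\mathbb{C}^2$ satisfy $\big||\mb{u}|^2\mb{u}-|\mb{v}|^2\mb{v}\big|\le2(|\mb{u}|^2+|\mb{v}|^2)|\mb{u}-\mb{v}|$. H\"older's inequality thus yields
\begin{multline}
\|\mathcal{N}_z(\mb{a})-\mathcal{N}_z(\mb{b})\|_2\\
\le2\left(\|G_z\mb{a}\|_6^2+\|G_z\mb{b}\|_6^2\right)\|G_z(\mb{a}-\mb{b})\|_6.
\label{eq:lipschitz}
\end{multline}
Define $\mb{V}(\mb{a})=\int_0^1\xi(z)\mathcal{N}_z(\mb{a})\diff z$. We replace $\mb{a}(z)$ by $\mb{a}(0)$ or $\mb{a}(1)$ in the drift of~\eqref{eq:a} and apply~\eqref{eq:increment} and~\eqref{eq:lipschitz}. For $i=0$ and $i=1$ we obtain
\begin{equation}
\begin{split}
&\mb{a}(1)=\mb{a}(0)+j\phi\mb{V}(\mb{a}(i))+\rho^{-1/2}\mb{W}+\mb{e}^{(i)}\\
&\|\mb{e}^{(i)}\|_2\le C\phi\delta.
\end{split}
\label{eq:rp}
\end{equation}
The case $i=0$ is the usual RP model, while $i=1$ expresses the NLI through the received field. The error includes all higher orders and signal-noise mixing. Its bound does not depend on $n$, $D$, or the filters.

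\subsection{Nonlinear Coefficients}
Writing out $\mb{V}$, we have
\begin{align}
\mb{V}(\mb{a})_f&=\frac1n\sum_{f_1-f_2+f_3=f}\Gamma_{f_1,f_2,f_3}\,(\mb{a}_{f_2}^H\mb{a}_{f_1})\,\mb{a}_{f_3}
\label{eq:V}\\
\Gamma_{f_1,f_2,f_3}&=\int_0^1\xi(z)\,G_z(f_1)G_z(f_2)^*G_z(f_3)G_z(f)^*\diff z
\label{eq:Gamma}
\end{align}
so that $|\Gamma|\le1$. Suppose $\mb{a}$ is white CSCG with variance at most 2. Then every sum of the form~\eqref{eq:V}, with arbitrary deterministic coefficients $\Gamma$, satisfies
\begin{equation}
\E{|\mb{V}(\mb{a})_f|^2}\le C\max|\Gamma|^2.
\label{eq:wick}
\end{equation}
To see this, apply the triangle inequality to the at most $2Kn$ terms with $f_2\in\{f_1,f_3\}$. There are at most $K^2n^2$ other terms, and two of them are orthogonal unless they differ by swapping $f_1$ and $f_3$.

\section{Filter Design}\label{sec:design}
Choose integers $r\ge1$ and $S\ge4r$, and a prime $p\ge KS$. We use $m=2p$ sections of equal length and assume that $\xi$ has period $1/m$. This covers IDA and also lumped amplification with one filter per span. All filters are equal to
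\begin{equation}
H(f)=\exp\left(j\frac{\pi Df^2}{m}+j\frac{\pi s(f)^2}{p}\right).
\label{eq:filter}
\end{equation}
The first phase undoes the dispersion of one section. The second is constant on each subcarrier.

\subsection{Cancellation of FWM}
For $z=i/m+z'$ with $0\le z'<1/m$ we have
\begin{equation}
G_z(f)=e^{-j\pi Df^2z'}e^{j2\pi i\,s(f)^2/m}.
\end{equation}
Write $s=s(f)$ and $s_l=s(f_l)$, and let $\Delta=s_1^2-s_2^2+s_3^2-s^2$. The condition $f_1-f_2+f_3=f$ implies
\begin{equation}
f_1^2-f_2^2+f_3^2-f^2=-2(f_1-f)(f_3-f).
\label{eq:quadratic}
\end{equation}
The coefficient~\eqref{eq:Gamma} therefore factors as
\begin{align}
\Gamma_{f_1,f_2,f_3}&=\chi\big((f_1-f)(f_3-f)\big)\cdot\frac1m\sum_{i=0}^{m-1}e^{j2\pi i\Delta/m}
\label{eq:factor}\\
\chi(\theta)&=m\int_0^{1/m}\xi(z)e^{j2\pi Dz\theta}\diff z.
\label{eq:chi}
\end{align}
The average in~\eqref{eq:factor} is 1 if $2p$ divides $\Delta$, and 0 otherwise.

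Suppose $2p$ divides $\Delta$. The integer $s_1-s_2+s_3-s$ is an alternating sum of four fractional parts, so it lies in $\{-1,0,1\}$. It has the same parity as $\Delta$ and is therefore zero. The identity~\eqref{eq:quadratic} now applies to the indexes and gives $\Delta=-2(s_1-s)(s_3-s)$. Since $p$ is prime and $|s_l-s|<p$, one of the two factors vanishes. We thus have
\begin{equation}
(s_3=s\text{ and }s_1=s_2)\quad\text{or}\quad(s_1=s\text{ and }s_3=s_2).
\label{eq:paired}
\end{equation}
Conversely, \eqref{eq:paired} implies $\Delta=0$. All first-order terms other than~\eqref{eq:paired} cancel exactly, including those at the subcarrier edges. No guard bands are needed.

\subsection{Remaining Interference}
In the first case of~\eqref{eq:paired} we set $f_3=f+\omega$ and $f_1=\nu$, and in the second case we set $f_1=f+\omega$ and $f_3=\nu$. Both cases have $f_2=\nu+\omega$ and $|\omega|<1/S$. We obtain
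\begin{equation}
\mb{V}(\mb{a})_f=\sum_{\omega:\,s(f+\omega)=s(f)}\mb{Q}_\omega(f)\,\mb{a}_{f+\omega}-\mb{V}^{\rm self}(\mb{a})_f
\label{eq:xpm}
\end{equation}
with the $2\times2$ matrices
\begin{multline}
\mb{Q}_\omega(f)=\frac1n\sum_{\nu:\,s(\nu+\omega)=s(\nu)}\chi\big(\omega(\nu-f)\big)\\
\cdot\left[(\mb{a}_{\nu+\omega}^H\mb{a}_\nu)\mb{I}+\mb{a}_\nu\mb{a}_{\nu+\omega}^H\right].
\label{eq:Q}
\end{multline}
Here $\mb{V}^{\rm self}$ is the part of~\eqref{eq:V} with $s_1=s_2=s_3=s$, which was counted twice. On the COI it depends only on the COI.

The other channels act only through $\mb{Q}_\omega(f)$, and this matrix varies slowly with $f$ \emph{across the whole COI}. We use a power series in frequency, as in~\cite{bello}. From~\eqref{eq:chi}, the $r$-th derivative of $\chi$ is bounded by $(2\pi|D|/m)^r$. Let $f_0$ be the center of the COI, so that $|f-f_0|\le1/2$. Then $\chi(\omega(\nu-f))$ differs from its Taylor polynomial of degree $r-1$ in $f-f_0$ by at most
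\begin{equation}
\varepsilon=\frac{1}{r!}\left(\frac{\pi|D|}{mS}\right)^r.
\label{eq:epsilon}
\end{equation}

For $\mb{y}\in\mathbb{C}^{2n}$, consider the COI signals with coefficients
\begin{equation}
\sum_{\omega:\,s(f+\omega)=s(f)}\;\sum_{i=0}^{r-1}(f-f_0)^i\,\mb{Q}_{\omega,i}\,\mb{y}_{f+\omega}
\label{eq:subspace}
\end{equation}
where the $\mb{Q}_{\omega,i}$ are arbitrary $2\times2$ matrices that do not depend on $f$. There are $2N-1$ values of $\omega$. These signals thus form a subspace of complex dimension at most
\begin{equation}
8rN=2n\lambda,\qquad\lambda=4r/S\le1.
\end{equation}
We enlarge the subspace to dimension exactly $2n\lambda$ by adding coordinate vectors in a fixed order. Let $\boldsymbol{\Pi}(\mb{y})$ be the orthogonal projection onto the result.

\section{Achievable Rates}\label{sec:rates}
\subsection{Error Statistics}
The receiver forms the estimate $\hat{\mb{x}}(\mb{Y})=\mb{Y}+j\phi\mb{V}^{\rm self}(\mb{Y})$. From~\eqref{eq:rp} with $i=1$, the error $\mb{E}=\mb{X}-\hat{\mb{x}}(\mb{Y})$ is the restriction to the COI of
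\begin{equation}
-j\phi\,(\mb{V}+\mb{V}^{\rm self})(\mb{a}(1))-\rho^{-1/2}\mb{W}-\mb{e}^{(1)}.
\label{eq:error}
\end{equation}
Insert the Taylor polynomials into~\eqref{eq:xpm} and~\eqref{eq:Q}. This splits $(\mb{V}+\mb{V}^{\rm self})(\mb{a}(1))$ into a signal~\eqref{eq:subspace} with $\mb{y}=\mb{Y}$ and a sum of the form~\eqref{eq:V} with coefficients bounded by $2\varepsilon$. The first part is removed by $\mb{I}-\boldsymbol{\Pi}(\mb{Y})$. The bound~\eqref{eq:wick} applies to the second part because $\mb{a}(1)$ is white CSCG. The triangle inequality gives
\begin{align}
&\E{|(\mb{I}-\boldsymbol{\Pi}(\mb{Y}))\mb{E}|^2}\le2n\sigma^2
\label{eq:outside}\\
&\sigma=\rho^{-1/2}+C\phi\,(\varepsilon+\delta).
\label{eq:sigma}
\end{align}
Applying~\eqref{eq:wick} to~\eqref{eq:error} without splitting gives
\begin{equation}
\E{|\mb{E}|^2}\le2n\sigma_1^2,\qquad\sigma_1=\sigma+C\phi.
\label{eq:inside}
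\end{equation}
Neither step requires the terms of~\eqref{eq:error} to be independent.

\subsection{Mismatched Conditional Entropy}
We use a backward mismatched model, see~\cite{irukulapati}. Let $q(\cdot|\mb{y})$ be the proper complex Gaussian density with mean $\hat{\mb{x}}(\mb{y})$ and covariance matrix
\begin{equation}
\sigma^2(\mb{I}-\boldsymbol{\Pi}(\mb{y}))+\frac{\sigma_1^2}{\lambda}\boldsymbol{\Pi}(\mb{y}).
\end{equation}
We have $h(\mb{X}|\mb{Y})\le-\E{\log q(\mb{X}|\mb{Y})}$. By~\eqref{eq:outside} and~\eqref{eq:inside}, the quadratic form in the exponent of $q$ has mean at most $2n(1+\lambda)$. Therefore
\begin{equation}
\frac{h(\mb{X}|\mb{Y})}{2n}\le\log(\pi e\sigma^2)+\lambda\log\frac{e\sigma_1^2}{\lambda\sigma^2}.
\end{equation}
Finally, $h(\mb{X})=2n\log(\pi e)$ and $\sigma_1/\sigma\le1+C\phi\sqrt\rho$. We have proved the main result.

\begin{theorem}\label{thm:lower}
Let $S\ge4r\ge4$, let $p\ge KS$ be prime, and let $\xi$ have period $1/m$ with $m=2p$. Consider~\eqref{eq:manakov} with $m$ equal sections separated by the filter~\eqref{eq:filter}. For all $D$, $\phi$, and $\rho\ge1$, and every multiple $n$ of $S$, each channel achieves
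\begin{equation}
R\ge\log\frac{1}{\sigma^2}-\lambda\log\left(\frac{e}{\lambda}\left(1+C\phi\sqrt\rho\right)^2\right)
\label{eq:main}
\end{equation}
where $\lambda=4r/S$ and $\sigma$ is given by~\eqref{eq:epsilon} and~\eqref{eq:sigma}.
\end{theorem}

\section{Rates of Rotation Models}\label{sec:rotation}
This section allows any $m\ge1$, any all-pass filters at any positions, and any profile $\xi$. The number $S$ of subcarriers need not be related to the filters.

A \emph{rotation model} applies a $2N\times2N$ whitening matrix $\mb{L}_s$ to each COI subcarrier and describes the result as
\begin{equation}
\mb{L}_s\mb{y}_s=\mb{L}_s\mb{M}_s\mb{x}_s+\mb{z}_s.
\label{eq:rotation}
\end{equation}
The matrix $\mb{M}_s$ is block diagonal with one unitary $2\times2$ block per symbol. The blocks are independent of the input and may have any joint distribution over time and subcarriers. The $\mb{z}_s$ are independent white CSCG noise vectors with variances $\sigma_s^2$. We assume
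\begin{equation}
\operatorname{tr}(\mb{L}_s^H\mb{L}_s)\le2N,\qquad\mb{L}_s^H\mb{L}_s\succeq\mb{I}/\kappa
\label{eq:kappa}
\end{equation}
for some $\kappa\ge1$. Cyclic convolution with a unit-norm filter satisfies~\eqref{eq:kappa} if its power response is at least $1/\kappa$. The polarization drift and Markov rotation models in~\cite{secondini2019,ggk} have the form~\eqref{eq:rotation}. As in those papers, the rate $R_{\rm rot}$ is the mean logarithm of the ratio of the model's conditional and unconditional output densities, divided by $2n$. The mean is taken over the true channel.

\subsection{Reduction to Amplitude Errors}
Rotations cannot explain amplitude errors. Define
\begin{equation}
d_s=\E{(|\mb{y}_{s,k}|-|\mb{x}_{s,k}|)^2}
\end{equation}
which does not depend on $k$ by shift invariance. Every realization of $\mb{M}_s$ satisfies
\begin{equation}
|\mb{L}_s(\mb{y}_s-\mb{M}_s\mb{x}_s)|^2\ge\frac1\kappa\sum_k(|\mb{y}_{s,k}|-|\mb{x}_{s,k}|)^2
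\end{equation}
and this upper bounds the conditional density. The unconditional density is a product of CSCG densities with covariance matrices $\mb{L}_s\mb{L}_s^H+\sigma_s^2\mb{I}$. Its quadratic form for subcarrier $s$ is at most $|\mb{y}_s|^2$. The mean of $\sum_s|\mb{y}_s|^2$ is at most $4n$, and~\eqref{eq:kappa} gives $\det(\mb{I}+\mb{L}_s\mb{L}_s^H/\sigma_s^2)\le(1+1/\sigma_s^2)^{2N}$. We thus have
\begin{align}
R_{\rm rot}\ln2&\le2+\frac1S\sum_s\left[\ln\left(1+\frac{1}{\sigma_s^2}\right)-\frac{d_s}{2\kappa\sigma_s^2}\right]\nonumber\\
&\le2+\frac1S\sum_s\ln\left(1+\frac{2\kappa}{d_s}\right)
\label{eq:Rrot}
\end{align}
where the last step uses $1+\alpha t\le(1+\alpha)e^t$ for $\alpha,t\ge0$.

We proceed to lower bound $d_s$. Fix a subcarrier $s$, define
\begin{equation}
\Lambda=S(m+|D|),\qquad\mu=1/(96\Lambda)
\end{equation}
and assume $n\ge4/\mu=384\Lambda$.

\subsection{Size of the XPM Coefficients}
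The following positivity argument resembles the Welch bound~\cite{welch}. Let $\mathcal{B}'$ be the band of a channel next to the COI. Let $\mathcal{T}$ be the set of triples $(\omega,\nu,f)$ with $f,f+\omega\in\mathcal{B}_s$ and $\nu,\nu+\omega\in\mathcal{B}'$, and write $\Gamma$ for $\Gamma_{f+\omega,\nu+\omega,\nu}$. At least $N^2/2$ pairs $(f,f+\omega)$ have $|\omega|\le1/2$, and each admits at least $n/2$ values of $\nu$. Hence $|\mathcal{T}|\ge n^2N/(4S)$.

From~\eqref{eq:Gamma} we have
\begin{equation}
\sum_{\mathcal{T}}|\Gamma|^2=\int_0^1\!\!\int_0^1\xi(z)\xi(z')\Phi(z,z')\diff z\diff z'
\label{eq:double}
\end{equation}
where, with $F=G_zG_{z'}^*$,
\begin{align}
&\Phi(z,z')=\sum_{\mathcal{T}}F(f+\omega)F(\nu+\omega)^*F(\nu)F(f)^*\label{eq:Phi}\\
&=\frac1n\int_0^n\Big|\sum_{f\in\mathcal{B}_s}F(f)e^{j2\pi ft}\Big|^2\Big|\sum_{\nu\in\mathcal{B}'}F(\nu)e^{j2\pi\nu t}\Big|^2\diff t.\nonumber
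\end{align}
In particular, $\Phi\ge0$. Cut the sections into a total of $J\le m+12|D|$ intervals of length at most $1/(12|D|)$. If $z$ and $z'$ are in the same interval, then each summand in~\eqref{eq:Phi} is $e^{j2\pi D(z-z')\omega(\nu-f)}$. Its phase has magnitude at most $\pi/3$ because $|\omega(\nu-f)|\le2$, so $\Phi\ge|\mathcal{T}|/2$. Such pairs $(z,z')$ have weight at least $1/J$ in~\eqref{eq:double} by the Cauchy--Schwarz inequality. Thus
\begin{equation}
\sum_{\mathcal{T}}|\Gamma|^2\ge\frac{|\mathcal{T}|}{2J}\ge\mu n^2N.
\label{eq:welch}
\end{equation}
Each $\omega$ contributes at most $nN$ to this sum, and at most $\mu n/4+1\le\mu n/2$ values have $|\omega|<\mu/8$. It follows that
\begin{equation}
\sum_{\mathcal{T}}|\omega|\,|\Gamma|^2\ge\mu^2n^2N/16.
\label{eq:weighted}
\end{equation}

\subsection{Amplitude Errors}
The output $\mb{Y}$ is white CSCG, so Sec.~\ref{sec:rp} also applies to DBP. By~\eqref{eq:increment}, the back-propagated signal differs from $\mb{X}$ by at most $C\delta$ in the norm $\|G_z\cdot\|_6$ at every $z$. By~\eqref{eq:lipschitz}, DBP then subtracts $j\phi\mb{V}(\mb{X})$ up to an error of norm $C\phi\delta$. We drop the index $s$ and apply~\eqref{eq:rp} with $i=0$ to obtain
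\begin{equation}
\mb{y}_k=\mb{x}_k+j\phi\mb{v}_k+\rho^{-1/2}\mb{w}_k+\mb{e}_k.
\label{eq:discrete}
\end{equation}
The $\mb{v}_k$ are the symbols of $\mb{V}(\mb{a}(0))-\mb{V}(\mb{X})$ with DBP, and of $\mb{V}(\mb{a}(0))$ without DBP. We have $\E{|\mb{v}_k|^2}\le C$ by~\eqref{eq:wick} and $\E{|\mb{e}_k|^2}\le CS\phi^2\delta^2$.

Write $(b_\nu,\overline{b}_\nu)^T=\mb{a}_\nu(0)$ for $\nu\in\mathcal{B}'$, and consider the mixed-polarization monomials
\begin{equation}
x_k^*\,\overline{x}_{k'}\,b_\nu\,\overline{b}_{\nu+\omega}^{\,*}.
\label{eq:monomial}
\end{equation}
Each has unit variance and is orthogonal to all other monomials of degree four in the inputs. For fixed $\nu$ and $\omega$, the coefficient of~\eqref{eq:monomial} in $\mb{x}_k^H\mb{v}_k$ is
\begin{equation}
A_{k,k'}=\frac{1}{nN}\sum_{f:\,(\omega,\nu,f)\in\mathcal{T}}\Gamma\,e^{j2\pi(ft_k-(f+\omega)t_{k'})}
\end{equation}
where $t_k=kS+\tau_s$. The sum has $N(1-S|\omega|)$ terms. Parseval's identity and the Cauchy--Schwarz inequality give
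\begin{align}
\sum_{k,k'}|A_{k,k'}|^2&=\frac{1}{n^2}\sum_f|\Gamma|^2\\
\sum_k|A_{k,k}|^2&\le\frac{1-S|\omega|}{n^2}\sum_f|\Gamma|^2.
\end{align}
For $k'\ne k$ the monomial~\eqref{eq:monomial} does not occur in $\mb{v}_k^H\mb{x}_k$, since all terms of the latter have the factor $x_k$ or $\overline{x}_k$. Its coefficient in $\operatorname{Im}(\mb{x}_k^H\mb{v}_k)$ is thus $A_{k,k'}/(2j)$. We average Bessel's inequality over $k$ and use shift invariance and~\eqref{eq:weighted}:
\begin{equation}
\E{\left(\operatorname{Im}\mb{x}_k^H\mb{v}_k\right)^2}\ge\frac{S}{4n^2N}\sum_{\mathcal{T}}|\omega|\,|\Gamma|^2\ge\frac{S\mu^2}{64}.
\end{equation}

Now let $Z=\operatorname{Re}\,\mb{x}_k^H(j\phi\mb{v}_k+\rho^{-1/2}\mb{w}_k)$. The noise is independent of the inputs, so $\E{Z^2}\ge1/\rho+\phi^2S\mu^2/64$. Moreover, $Z$ is a polynomial of degree at most four in Gaussian variables, and
\begin{equation}
|\mb{y}_k|^2-|\mb{x}_k|^2=2Z+2\operatorname{Re}(\mb{x}_k^H\mb{e}_k)+|\mb{y}_k-\mb{x}_k|^2.
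\end{equation}
If $\delta\le1/\Lambda$ then $\E{|\mb{y}_k-\mb{x}_k|^2}\le C\delta^2$ by~\eqref{eq:discrete}, and~\eqref{eq:hyper} gives
\begin{multline}
\E{\big||\mb{y}_k|^2-|\mb{x}_k|^2\big|}\\
\ge c\left(\rho^{-1/2}+\sqrt S\phi/\Lambda\right)-C\delta\left(\rho^{-1/2}+\sqrt S\phi\right).
\end{multline}
The negative term is at most half the positive term if $\delta\Lambda$ is below a constant that depends only on $K$. The left-hand side is at most $C\sqrt{d_s}$ by the Cauchy--Schwarz inequality. The inequality of arithmetic and geometric means then yields
\begin{equation}
d_s\ge c\left(\frac1\rho+\frac{\phi^2}{\Lambda^2}\right)\ge c\left(\frac{g}{\Lambda}\right)^{2/3}.
\end{equation}
Inserting this into~\eqref{eq:Rrot} proves the following bound.

\begin{theorem}\label{thm:upper}
Consider~\eqref{eq:manakov} with equal subcarrier powers and $m$ sections separated by any all-pass filters. Let $\Lambda=S(m+|D|)$. If $n\ge384\Lambda$ and $\phi+\rho^{-1/2}\le c/\Lambda$, then every rotation model satisfying~\eqref{eq:kappa} has
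\begin{equation}
R_{\rm rot}\le\frac23\log\frac{\Lambda}{g}+\log\kappa+C
\label{eq:upper}
\end{equation}
with or without DBP.
\end{theorem}

Equal powers serve only to make the constants uniform in $n$. For a fixed allocation of positive subcarrier powers, $|\mb{a}(z)|$ still has bounded moments because the drift conserves it. Thus~\eqref{eq:increment} and~\eqref{eq:rp} hold with constants that depend also on $n$ and the allocation. The steps after~\eqref{eq:discrete} need only Gaussian inputs and noise, so Theorem~\ref{thm:upper} holds for FDPA with such constants.

\section{Low-Noise Results}\label{sec:results}
We now fix $K$ and $D$, use IDA, and let $g\to0$. The prime $p$ is the smallest one with $p\ge KS$, so $m\le4KS$ by Bertrand's postulate.

\subsection{Growing Number of Filters}
Let $\ell=\ln(1/g)$, $r=\lceil\ell/\ln\ell\rceil$, and $S\ge\ell$. For small $g$ we have $S\ge4r$ and $m\ge\pi|D|$, so~\eqref{eq:epsilon} gives $\varepsilon\le S^{-r}\le g$. Since $\phi=g\rho$, we have
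\begin{equation}
\sigma\sqrt\rho\le1+C\left(g^2\rho^{3/2}+g^2\rho^{5/2}+g\rho\right).
\end{equation}
The right-hand side is bounded for $\rho\le g^{-4/5}$ and tends to 1 for $\rho=o(g^{-4/5})$. In this range $\phi\sqrt\rho\le g^{-1/5}$, so the last term of~\eqref{eq:main} is at most $\lambda\log(e/\lambda)+C\lambda\ell$. This is $O(\ell/\ln\ell)$ for $S=\lceil\ell\rceil$ and $O(1/\ln\ell)$ for $S=\lceil\ell^2\rceil$.

\begin{corollary}\label{cor:prelog}
With $m\le4K\lceil\ln(1/g)\rceil$ sections and $\rho=g^{-4/5}$, every channel achieves
\begin{equation}
R\ge\left(\frac45-o(1)\right)\log\frac1g.
\end{equation}
With $m\le4K\lceil\ln^2(1/g)\rceil$ sections, every channel achieves
\begin{equation}
R\ge\log(1+\rho)-o(1)
\label{eq:linear}
\end{equation}
if $\rho\to\infty$ and $\rho=o(g^{-4/5})$. Both bounds are uniform over all frame lengths divisible by $S$.
\end{corollary}

The rate $\log(1+\rho)$ is the capacity of the linear channel, and it is the upper bound that~\cite{kramer} gives for nonlinear fiber even with joint processing of all channels. For comparison, consider rotation models on the same links with long frames and $S\kappa=g^{-o(1)}$. Theorem~\ref{thm:upper} applies to every power law $\rho=g^{-\alpha}$ with $0<\alpha<1$ and limits their pre-log to $2/3$.

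\subsection{Fixed Number of Filters}
Let $D\ne0$ and $S=24r$, so that $\lambda=1/6$, and take $r$ large enough that $\varepsilon\le1$. Choose $\rho=(g\varepsilon)^{-2/3}$. Then $\phi\sqrt\rho=1/\varepsilon$, and $\delta\to0$ as $g\to0$. Hence $\sigma\sqrt\rho\le C$ for small $g$, and~\eqref{eq:main} becomes
\begin{equation}
R\ge\frac23\log\frac{1}{g\varepsilon}-\frac13\log\frac1\varepsilon-C.
\end{equation}
As $r\to\infty$, the prime number theorem gives $m=(48K+o(1))r$, and~\eqref{eq:epsilon} gives $\log(1/\varepsilon)=(3+o(1))\,r\log m$.

\begin{corollary}\label{cor:fixed}
For $D\ne0$, these links and powers satisfy
\begin{equation}
\liminf_{g\to0}\left(R-\frac23\log\frac1g\right)\ge(1-o(1))\frac{m\log m}{48K}
\end{equation}
uniformly in the frame length, where $o(1)\to0$ as $m\to\infty$.
\end{corollary}

The corresponding term in~\eqref{eq:upper} is $O(\log m)$ whenever $S$ and $\kappa$ grow at most polynomially in $m$. The reason for the difference is that the XPM variance cannot fall faster than $1/m$, by~\eqref{eq:welch} with $S=1$. Its component outside the subspace~\eqref{eq:subspace} falls faster than exponentially.

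\section{Conclusions}\label{sec:conclusions}
We studied frequency-dependent delays for Gaussian WDM signals and the band-limited Manakov equation. With sinc pulses, the delays are useless at the transmitter. Inside the link, logarithmically many ideal all-pass filters achieve the pre-log $4/5$ without cooperation between channels. Rotation models do not achieve this gain under the conditions of Theorem~\ref{thm:upper}.

We did not prove that $4/5$ or the order $m\log m$ is optimal. The value $4/5$ comes from the second-order error in~\eqref{eq:rp}, and reordering the filter phases might cancel part of that error. The constants also need work: for five channels, the smallest design with $\lambda\le1/2$ has 82 sections. It remains open how much can be gained at practical noise levels, with lossy filters, and with phase steps of finite width.

\end{document}
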